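# An Inequality for the Valence Condensate and the Valence Pion Decay Constant in Weakly Coupled Lattice QCD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partially quenched chiral perturbation theory predicts that the Dirac spectrum follows chiral Random Matrix Theory (chRMT) below the Thouless energy. It also predicts a logarithmic divergence of the spectral density for nonzero topological susceptibility. We ask how far these statements can be extended. We work in lattice QCD with admissible gauge fields, overlap quarks and any number of massive sea quarks, at a fixed and sufficiently weak bare coupling. We define a valence pion decay constant $F_v$ as the stiffness of the valence determinant under noncompact axial rotations, and prove an inequality between $F_v$ and the valence condensate $\Sigma(m)$.

If $\Sigma(m)=O(m^{-\gamma})$ with $\gamma<1$, as predicted at zero temperature, then $F_v^2\ge c/\log^2 m$. If $F_v$ is bounded, then at any temperature $T>0$ that is small in lattice units, at least $cT^2|\log\lambda|^{-6}$ eigenvalues per unit volume lie below each small $\lambda$. The singularity then has exponent $-1$. If the topological susceptibility is bounded as well, chRMT fails inside the ergodic domain in boxes of aspect ratio much larger than $\log^4V$. For almost every value of a small constant axial field coupled to the valence quark, we prove the spectral bound with no assumption on $F_v$, with the power 10 in place of 6.

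*Keywords:* QCD Dirac operator; Valence quarks; Topological charge; Thouless energy; Overlap fermions

## 1. Introduction

The small eigenvalues $i\lambda_k$ of the QCD Dirac operator determine the order parameter of chiral symmetry breaking [1]. They can be probed by a valence quark, whose mass $m$ does not enter the weight of the gauge fields. In a space-time volume $V$, the valence condensate and the integrated spectral density are

$$
\Sigma(m)=\frac1V\Big\langle\sum_k\frac{m}{m^2+\lambda_k^2}\Big\rangle,\qquad
n(\lambda)=\frac1V\big\langle\#\{k:|\lambda_k|\le\lambda\}\big\rangle. \tag{1}
$$

Osborn, Toublan and Verbaarschot [2] calculated these quantities in partially quenched Chiral Perturbation Theory (pqChPT) [3], whose parameters include the chiral condensate $\Sigma_0$ and the pion decay constant $F$. In the ergodic domain, below the Thouless energy $E_c=F^2/\Sigma_0L^2$, they recovered chRMT. For massive sea quarks, and in the quenched theory, they found that topological fluctuations make the spectral density diverge as $|\log\lambda|$. Summing the leading logarithms turns this into a small power [4].

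They also left open the possibility that the valence quarks have their own pion decay constant, which could shrink the domain of chRMT. The later justification of pqChPT in [5] keeps all masses positive and uses further assumptions.

At high temperature the overlap spectrum has a peak at the origin [6]. Alexandru and Horváth argued that the peak is close to $1/\lambda$ and signals a separate phase [7], while a fit in an instanton gas model gives $\lambda^{-0.77}$ [8] (see [9] for a review). Kiskis and Narayanan observed that quenched divergences should be stronger at nonzero temperature, because the infrared problem is three-dimensional [10].

The closest precedent for our mechanism is the sigma model analysis of a two-dimensional chiral metal with vacancies by Ostrovsky et al. [11]. They obtained a $1/\lambda$ singularity with a logarithmic correction, and suggested that fluctuations of the index prevent localization. These results are numerical or rest on effective theories. The general rigorous lower bound known to us is that of Vafa and Witten [12], which corresponds to $n(\lambda)\ge c\lambda^4$ at zero temperature.

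In this paper we work directly with the lattice path integral, for admissible gauge fields, massive sea quarks and a fixed weak coupling. Theorem 1 states that the valence condensate and the valence decay constant cannot both be small. At zero temperature it gives a lower bound on $F_v$, provided that the condensate diverges more slowly than some power $m^{-\gamma}$ with $\gamma<1$. If $F_v$ is bounded, it shows that the logarithmic law of [2] cannot be extended to any nonzero temperature. If the topological susceptibility is also bounded, it shows that $\lambda\ll E_c$ is not sufficient for chRMT in anisotropic boxes. Theorem 2 removes the hypothesis on $F_v$ for almost all members of a family of Ginsparg–Wilson operators arbitrarily close to the overlap operator.

The proof is an argument of Imry–Ma type [13]. Through the anomaly, the topological charge acts as a random field on the noncompact axial direction, whose role in the ergodic domain was emphasized in [2]. An axial rotation adapted to the local excess of charge lowers the valence determinant. Only small eigenvalues or the stiffness can account for this decrease.

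Sections 2 and 3 contain the definitions and the inequality. We study the insertion of one instanton in section 4, extract independent charges from the gauge field in section 5, and prove the inequality in section 6. Its consequences are derived in sections 7 and 8 and compared with the effective theory in section 9. Section 10 contains the conclusions. Two operator estimates are proved in the appendices.

## 2. Valence Quarks on the Lattice

We use lattice units and a periodic box with sides $L_1,\dots,L_4$. The links $U_\mu(x)$ belong to $SU(N_c)$, $N_c\ge2$. With $S_\mu\psi(x)=U_\mu(x)\psi(x+\hat\mu)$, the Hermitian Wilson operator is

$$
H=\gamma_5\Big\{3-\frac12\sum_\mu\big[(1-\gamma_\mu)S_\mu+(1+\gamma_\mu)S_\mu^{-1}\big]\Big\}. \tag{2}
$$

Antiperiodic boundary conditions are included as a constant phase in $S_4$.

If all plaquettes satisfy $\|1-U_p\|<\epsilon$, then $H^2\ge1-30\epsilon$ [14]. This bound involves only the plaquettes and is unaffected by constant phases. We call a field *admissible* if the condition holds with $\epsilon=1/40$. The spectrum of $|H|$ then lies in $[1/2,7]$.

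Let $P$ project on the positive spectrum of $H$, and put $\chi_\pm=(1\pm\gamma_5)/2$. The overlap operator [15] is

$$
D=\chi_+P+\chi_-(1-P),\qquad D+D^\dagger=2D^\dagger D=2(P-\chi_-)^2. \tag{3}
$$

Its eigenvalues $d_k$ define the virtualities in (1) through $i\lambda_k=d_k/(1-d_k)$, with $\lambda_k=\infty$ allowed. The topological charge is $\nu={\rm Tr}\,P-2N_cV$. Averages are taken over all admissible fields with the weight

$$
e^{-\beta X}\prod_{f=1}^{N_f}\det\big(D+m_f(1-D)\big)\,dU,\qquad X=\sum_p{\rm Re\,tr}(1-U_p), \tag{4}
$$

where $N_f\ge0$ and $0<m_f\le1$.

Positive constants $c,C$ may change from line to line and may depend on $N_c$, $N_f$, $m_f$ and $\beta$. They never depend on the box, the valence mass or the sources introduced below.

We also need a deformation of $H$. Put $\kappa_0=1/80$. For a real function $\varphi$ on the sites, ${\rm Lip}\,\varphi$ denotes its Lipschitz constant for the Euclidean distance on the torus. Let

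$$
a_\mu(x)=z_\mu+\varphi(x+\hat\mu)-\varphi(x),\qquad z=b+i\alpha,
$$

where $b,\alpha$ are constant real spatial vectors, $|b|\le\kappa_0$ and ${\rm Lip}\,\varphi\le\kappa_0$. We write $a=z+\nabla\varphi$, and define $H_a$ by substituting $e^{-a_\mu/2}S_\mu$ for $S_\mu$ in (2). Then

$$
H_{z+\nabla\varphi}=e^{\varphi/2}H_ze^{-\varphi/2},\qquad \|H_a-H_{i\alpha}\|\le1/8. \tag{5}
$$

The operator $H_{i\alpha}$ is Hermitian. Hence the spectrum of $H_a$ lies inside the rectangles $\mathcal R_\pm=\pm[1/4,8]+i[-1,1]$, and its resolvent has norm at most 8 on their boundaries. Let

$$
\Pi_a=\frac1{2\pi i}\oint_{\partial\mathcal R_+}\frac{d\zeta}{\zeta-H_a}. \tag{6}
$$

By continuity in $a$, this projector has the same rank as $P$.

By the Bernstein–Walsh theorem [16], there are polynomials $p_k$ of degree at most $k$ that approximate 1 on $\mathcal R_+$ and 0 on $\mathcal R_-$ with error at most $Ce^{-ck}$. Therefore

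$$
\|\Pi_a-p_k(H_a)\|\le Ce^{-ck}. \tag{7}
$$

Let $P_a$ be the *orthogonal* projector on the range of $\Pi_a$. From $P_a\Pi_a=\Pi_a$ and $P_a\Pi_a^\dagger=P_a$ we obtain the Kerzman–Stein formula [17],

$$
P_aY_a=\Pi_a,\qquad Y_a=1+\Pi_a-\Pi_a^\dagger,\qquad\|Y_a^{-1}\|\le1. \tag{8}
$$

Substituting $P_z$ for $P$ in (3) defines a Ginsparg–Wilson operator $D_z$ with the same index as $D$. The vector $b$ is a constant axial field, and $\|D_b-D\|\le C|b|$. The vector $\alpha$ twists the spatial boundary conditions.

Sections 3 to 6 hold uniformly in $z$ when the valence quark has the operator $D_z$, and we suppress this subscript. The weight (4) always contains the undeformed operator.

## 3. Noncompact Axial Rotations

Let $m=e^{-t}$. A local noncompact axial rotation of the valence mass gives the determinant

$$
\Gamma_m[\varphi]=\log\det\big(D+me^{-\gamma_5\varphi}(1-D)\big). \tag{9}
$$

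The matrix in (9) factorizes as $(\chi_-+me^{-\varphi}\chi_+)(e^{t\gamma_5+\varphi}P+1-P)$. If the columns of $\Phi$ are an orthonormal basis of the range of $P$, it follows that

$$
\Gamma_m[\varphi]=\log\det\big(\Phi^\dagger e^{t\gamma_5+\varphi}\Phi\big)-{\rm Tr}\,\chi_+(t+\varphi). \tag{10}
$$

We expand (10) by the Cauchy–Binet formula in a chiral basis. A set $I$ of rows contributes $|\det\Phi_I|^2$, times $me^{-\varphi}$ for each positive chirality row outside $I$, times $me^{\varphi}$ for each negative chirality row in $I$. Thus $e^{\Gamma_m[\varphi]}$ is a polynomial with nonnegative coefficients in the local masses $me^{\pm\varphi(x)}$.

In particular, (4) is positive, $\Gamma$ increases with each local mass, and $\Gamma$ is convex in $(\log m,\varphi)$. For $|\varphi|\le\varphi_0$ we conclude that

$$
\Gamma_m[\varphi]\ \ge\ \Gamma_{me^{-\varphi_0}}[0]\ \ge\ \Gamma_m[0]-\varphi_0\sum_k\frac{m^2}{m^2+\lambda_k^2}. \tag{11}
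$$

This holds configuration by configuration, so $\varphi$ may depend on the gauge field.

We define the *valence pion decay constant* by

$$
\Xi_m[\varphi]=\frac{\Gamma_m[\varphi]+\Gamma_m[-\varphi]}2-\Gamma_m[0],\qquad
F_v^2(m,\kappa)=\frac4{V\kappa^2}\sup_{{\rm Lip}\,\varphi\le\kappa}\langle\Xi_m[\varphi]\rangle. \tag{12}
$$

In the supremum $\varphi$ does not depend on the gauge field. The normalization is that of the kinetic term in [2], which contributes $\frac{F^2}4\int(\partial\varphi)^2$ when the Goldstone field follows the rotation. The interpretation of $F^2$ as a transport coefficient goes back to Stern [18]. Notice that (12) restricts the gradient of $\varphi$ but not its amplitude.

**Theorem 1.** *Given $N_c$, $N_f$ and the sea quark masses, there are $\ell$ and $\beta_0$ such that for every $\beta\ge\beta_0$ the following holds with some constants $A,c_0>0$. Let all $L_\mu\ge2\ell$, let $m=e^{-t}$ with $t\ge1$, and let $0<\kappa\le\kappa_0$. Put*

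$$
\varphi_0=At^2,\qquad R=\frac{4\varphi_0}\kappa,\qquad v(R)=\prod_{\mu=1}^4\min(R,L_\mu).
$$

*Then*

$$
m\Sigma(m)+\frac{\kappa^2}{4\varphi_0}F_v^2(m,\kappa)\ \ge\ \frac{c_0}{\sqrt{v(R)}}. \tag{13}
$$

The right-hand side is the typical excess of topological charge per unit volume in a block of side $R$. No clustering property of the gauge field is assumed.

## 4. Insertion of an Instanton

Choose a smooth $SU(N_c)$ connection of charge $\pm1$ on the unit torus that is trivial outside a small central ball. Its parallel transporters define a field $U^*$ on the periodic $\ell^4$ lattice, where $\ell$ is a power of 2. This field equals 1 outside the central cube of side $\ell/2$, and its plaquettes are within $C/\ell^2$ of 1.

Adams proved that the overlap index of the lattice transcript of a smooth connection on the four-torus equals its topological charge on all sufficiently fine lattices [19]. We choose the sign of the charge so that $\nu(U^*)=1$ for large $\ell$.

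A *cell* is a cube of $\ell^4$ sites together with the links joining them. It is *empty* if $\|U_e-1\|<\delta$ on all its links, and *occupied* if $\|U_e-U_e^*\|<\delta$ on all its links. The map $U_e\mapsto U_e^*U_e$ preserves the Haar measure and sends the empty state onto the occupied one. We call this map and its inverse a *flip*.

**Lemma 1.** *One can fix $\ell$ and $\delta$ so that a flip preserves admissibility, and occupying an empty cell increases ${\rm Tr}\,P$ by one, whatever the admissible field outside the cell.*

*Proof.* A plaquette changed by the flip lies in the cell, and in both states it is within $4\delta+C/\ell^2$ of 1. This proves the first claim.

Let primes refer to the occupied state. We write $P-p_k(H)$ as a contour integral over $\partial\mathcal R_+\cup\partial\mathcal R_-$ and use the resolvent identity. Since the trace norm satisfies $\|H'-H\|_1\le C\ell^4$, we get

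$$
\big|{\rm Tr}(P'-P)-\tau\big|\le C\ell^4e^{-ck},\qquad \tau={\rm Tr}\,[p_k(H')-p_k(H)],
$$

with constants independent of $\ell$. Take $k=\ell/8$, and take $\ell$ so large that the error is less than $1/4$.

The number $\tau$ is a sum over closed paths of length at most $k$ that use a changed link. These paths stay in the cell, so $\tau$ is a continuous function of the links of the cell alone. Applying the estimate to the pair $(1,U^*)$ on the $\ell^4$ torus gives $|\tau-1|<1/4$ when these links equal 1.

For small $\delta$ the two states are disjoint, and $|\tau-1|<1/2$ for every empty cell. The integer ${\rm Tr}(P'-P)$ must then be 1. ∎

The next lemma is a quantitative form of the anomaly. Its error is independent of the amplitude of $\varphi$.

**Lemma 2.** *There is a constant $A$ with the following property. If $t\ge1$, ${\rm Lip}\,\varphi\le\kappa_0$ and $x_0$ is a site of an empty cell in an admissible field, then occupying the cell gives*

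$$
\big|\Gamma'_m[\varphi]-\Gamma_m[\varphi]-\varphi(x_0)\big|\le\tfrac12At^2. \tag{14}
$$

The proof is given in Appendix A. We take $A\ge\ell$.

## 5. Independent Topological Charges

**Lemma 3.** *For $\beta\ge\beta_0$ there is a constant $p>0$ with the following property. For any family of disjoint cells one can introduce auxiliary random variables and a $\sigma$-algebra $\mathcal F$ that determines a set of "free" cells. Each cell is free with probability at least $p$. Given $\mathcal F$, the gauge field is fixed up to flips of the free cells, and these are independently empty or occupied with probability $1/2$.*

*Proof.* We first show that a cell is empty with probability bounded below. The product of the determinants in (4) lies between $e^{-CV}$ and 1. For any $\varepsilon>0$, restricting all links to a small neighborhood of 1 shows that the partition function is at least $e^{-(\beta\varepsilon+C_\varepsilon)V}$, with $C_\varepsilon$ independent of $\beta$. Hence

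$$
{\rm Prob}(X\ge2\varepsilon V)\le e^{-(\beta\varepsilon-C_\varepsilon)V},
$$

and $\langle X\rangle/V\to0$ as $\beta\to\infty$, uniformly in the box.

By translation invariance, for $\beta\ge\beta_0$ the following event has probability at least $1/2$: the plaquettes of a given cell are so close to 1 that, in axial gauge, its links are within $\delta/2$ of 1. A Haar distributed gauge transformation is within $\delta/4$ of the transformation to this gauge, at every site of the cell, with a fixed positive probability. By gauge invariance the cell is therefore empty with probability at least some $p_0>0$.

Next we show that on admissible fields the logarithm of the weight (4) has the form

$$
{\rm const}+\sum_jf_j(U),\qquad0\le f_j\le w_j,\qquad\sum_{j:\,e\in A_j}w_j\le C\quad\text{for every link }e, \tag{15}
$$

where $f_j$ depends only on the links in a set $A_j$. This is clear for the plaquette action. By (3), a sea quark contributes $\frac12{\rm Tr}\log(1-Z)$, where

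$$
Z=(1-m_f^2)\big[1-(P-\chi_-)^2\big],\qquad\|Z\|\le1-m_f^2.
$$

We truncate the Taylor series of the logarithm at order $k$ and replace $P$ by $p_k(H)$. The real part of the resulting trace at a site $x$ approximates the exact one within $Ce^{-ck}$. It involves only links within distance $2k^2$ of $x$. The differences of successive approximations, shifted by constants to make them nonnegative, give (15).

We now use the auxiliary variables of Edwards and Sokal [20]. Given $U$, put each index $j$ in a set $J$ independently with probability $1-e^{-f_j(U)}$. The joint weight of $U$ and $J$ is proportional to

$$
\mathbf 1_{\rm admissible}(U)\prod_{j\in J}\big(e^{f_j(U)}-1\big)\,dU. \tag{16}
$$

Call a cell *untouched* if none of its links belongs to a set $A_j$ with $j\in J$. By (15), this has probability at least $e^{-C\ell^4}$ for every admissible $U$. Call a cell *free* if it is untouched and is either empty or occupied. We may then take $p=p_0e^{-C\ell^4}$.

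Flips of free cells commute, preserve the set of free cells, and leave (16) invariant. The lemma follows if $\mathcal F$ is generated by $J$ and the orbit of $U$ under these flips. ∎

## 6. Proof of the Inequality

In each direction with $L_\mu\ge R$, we cut the torus into equal intervals of length between $R$ and $2R$. This divides it into at least $V/16v(R)$ blocks $B$. For signs $\eta_B=\pm1$ we define

$$
\varphi_\eta(x)=\eta_B\,\varphi_0\min\Big(1,\frac{4\,{\rm dist}(x,\text{cuts})}R\Big),\qquad x\in B. \tag{17}
$$

If there are no cuts, the minimum is 1. We have $|\varphi_\eta|\le\varphi_0$ and ${\rm Lip}\,\varphi_\eta\le\kappa$. The part of $B$ where $\varphi_\eta=\eta_B\varphi_0$ contains $N_B\ge c\,v(R)$ disjoint cells. We apply Lemma 3 to all these cells.

Assign the spin $+1$ to an occupied free cell and $-1$ to an empty one. Let $k_B$ be the number of free cells in $B$, and let $Q_B$ be the sum of their spins. Given $\mathcal F$, the second moment of $Q_B$ is $k_B$ and its fourth moment is at most $3k_B^2$. Hölder's inequality and $k_B\le N_B$ give

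$$
\mathbb E|Q_B|\ \ge\ \mathbb E\sqrt{k_B/3}\ \ge\ \frac{\mathbb E\,k_B}{\sqrt{3N_B}}\ \ge\ c\sqrt{v(R)}. \tag{18}
$$

Now choose $\eta_B=-{\rm sgn}\,Q_B$, using a fair coin if $Q_B=0$. We construct a second gauge field $\tilde U$, independently in each block. With probability $1/2$ we change nothing. Otherwise we flip $|Q_B|$ of the majority spins, chosen uniformly, which replaces $Q_B$ by $-Q_B$.

Given $\mathcal F$, the sign $\eta_B$ is uniform and independent of $|Q_B|$. Given also $\eta_B$ and $|Q_B|$, the new spins are exchangeable, and their sum is $\pm|Q_B|$ with equal probability. Thus $\tilde U$ has the distribution (4) and is *independent* of the uniform signs $\eta$. Since $\varphi_{-\eta}=-\varphi_\eta$,

$$
\mathbb E\,\Gamma_m[\varphi_\eta](\tilde U)=\langle\Gamma_m[0]\rangle+{\rm av}_\eta\langle\Xi_m[\varphi_\eta]\rangle, \tag{19}
$$

where ${\rm av}_\eta$ is the uniform average over the signs. For the original field, (11) gives

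$$
\mathbb E\,\Gamma_m[\varphi_\eta](U)\ge\langle\Gamma_m[0]\rangle-\varphi_0Vm\Sigma(m). \tag{20}
$$

Each flip leading from $U$ to $\tilde U$ either occupies a cell where $\varphi_\eta=\varphi_0$ or empties a cell where $\varphi_\eta=-\varphi_0$. By Lemma 2 it raises $\Gamma_m[\varphi_\eta]$ by at least $\varphi_0/2$. The expected number of flips is $\frac12\sum_B\mathbb E|Q_B|$. Subtracting (20) from (19) and using (18), we find

$$
m\Sigma(m)+\frac{{\rm av}_\eta\langle\Xi_m[\varphi_\eta]\rangle}{V\varphi_0}\ \ge\ \frac1{4V}\sum_B\mathbb E|Q_B|\ \ge\ \frac{c_0}{\sqrt{v(R)}}. \tag{21}
$$

Together with the definition (12), this proves Theorem 1. We may assume $c_0\le1$. ∎

## 7. Domains of Validity

In this section the valence operator is the usual overlap operator, and the hypotheses of Theorem 1 are in force.

### The valence decay constant

In every box $v(R)\le R^4$, so the right-hand side of (13) is at least $c_0\kappa^2/16\varphi_0^2$. If $m\Sigma(m)$ is at most half of this, the second term must supply the other half. This gives the following bound.

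**Corollary 1.** *For $m\le1/e$,*

$$
F_v^2(m,\kappa)\ge\frac c{\log^2m}\qquad\text{whenever}\qquad C\log^2m\,\sqrt{m\Sigma(m)}\le\kappa\le\kappa_0. \tag{22}
$$

Suppose that $\Sigma(m)=O(m^{-\gamma})$ with $\gamma<1$ in the thermodynamic limit, as in [2,4]. Then this range is nonempty for small $m$, and its lower end tends to zero. At that end $R$ is of order $(m\Sigma)^{-1/2}$, the Compton wavelength of the valence pion in pqChPT. On this scale the valence stiffness cannot vanish as any power of $m$. This limits the scenario left open in [2].

### The spectral density at nonzero temperature

Consider a box $L^3\times N_t$ with $T=1/N_t$. Then $v(R)\le R^3N_t$. Suppose that

$$
F_v^2(m,\kappa)\le K\qquad\text{for all }m\le1/e,\ \kappa\le\kappa_0, \tag{23}
$$

where $K\ge1$. We choose $\kappa$ so that $R=(8K\varphi_0/c_0)^2N_t$. Then $\kappa\le\kappa_0$, and the second term in (13) is at most $\frac12c_0(R^3N_t)^{-1/2}$. Therefore

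$$
m\Sigma(m)\ge\frac{c\,T^2}{K^3|\log m|^6}. \tag{24}
$$

There are $4N_cV$ eigenvalues, so (1) implies

$$
n(\lambda)\ge m\Sigma(m)-4N_c\,m^2/\lambda^2. \tag{25}
$$

For $m=\lambda^3$ and $\lambda\le T$, the last term is at most $4N_cT^2\lambda^2$. We obtain the following result.

**Corollary 2.** *If (23) holds, there are $c_K,\lambda_K>0$, independent of $L$ and $N_t$, such that*

$$
n(\lambda)\ge\frac{c_K\,T^2}{|\log\lambda|^6}\qquad\text{for }0<\lambda\le\min(T,\lambda_K). \tag{26}
$$

If (23) holds uniformly in $L$, then $\log n(\lambda)/\log\lambda\to0$ as $\lambda\to0$ in the thermodynamic limit. No bound $\rho(\lambda)\le C|\lambda|^{-\gamma}$ on the spectral density can then hold with $\gamma<1$. In this sense the singularity has exponent $-1$, the strongest possible. By (24), this conclusion survives if $K$ grows as $m^{-o(1)}$.

The logarithmic law of [2] gives $n(\lambda)=O(\lambda|\log\lambda|)$. It contradicts (26) as soon as $\lambda|\log\lambda|^7\ll T^2$. Up to logarithms, this is the Thouless energy of the thermal circle.

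### The ergodic domain

In a box with $L\ge N_t$, the ergodic domain contains of order $F^2LN_t$ level spacings, and $\lambda=V^{-2}$ lies deep inside it. In chRMT with a fixed $\Sigma_0$, the microscopic density is at most $u=\lambda V\Sigma_0$ in every topological sector. The expected number of eigenvalues below $V^{-2}$ is therefore $\langle|\nu|\rangle+o(1)$. On the other hand, (26) gives

$$
V\,n(V^{-2})\ \ge\ c_K'\sqrt V\,\frac{(L/N_t)^{3/2}}{\log^6V}. \tag{27}
$$

**Corollary 3.** *Consider a sequence of boxes in which (23) holds with a fixed $K$, $\langle\nu^2\rangle=O(V)$, and $L/(N_t\log^4V)\to\infty$. The mean number of eigenvalues below $V^{-2}$ exceeds the prediction of chRMT by a factor that tends to infinity.*

Both $L$ and $N_t$ may diverge here, with a ratio that is only a power of $\log V$.

## 8. A Generic Axial Field

We have not proved (23) for the overlap operator. An average over the axial field $b$ provides a substitute, in the spirit of Wegner's estimate for the density of states [21]. We continue with the box $L^3\times N_t$. A bar denotes the average over the twist $\alpha\in[0,4\pi/L]^3$.

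**Lemma 4.** *Let $\varphi$ be independent of $x_4$, with ${\rm Lip}\,\varphi\le\kappa\le\kappa_0$. For every admissible field and $t\ge1$,*

$$
\int_{|b|\le\kappa_0/2}d^3b\ \overline{\Xi_m[\varphi]}\ \le\ CV\kappa^2t. \tag{28}
$$

The proof is given in Appendix B. Let $\Sigma_b$ and $n_b$ be the quantities (1) for $D_{b+i\alpha}$, averaged over $\alpha$.

By a *thermodynamic limit* we mean a sequence $L\to\infty$, at fixed $N_t$, along which the averages of all continuous local observables converge. Such sequences exist by compactness. By (7) and (8), $P_z$ is a norm limit of polynomials in $H_z$ and $H_z^\dagger$, uniformly in the field and the box. For large $L$ the traces of these polynomials are sums of local terms that do not depend on $\alpha$. Hence the spectral measure converges for every $b$, and the twist has no effect on the limit.

**Theorem 2.** *Let $\beta\ge\beta_0$ and $L,N_t\ge2\ell$.*

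*(a) For $m=e^{-t}$ with $t\ge1$, the bound $m\Sigma_b(m)\ge cT^2t^{-10}$ holds for all $|b|\le\kappa_0/2$ outside a set of Lebesgue measure at most $Ct^{-1/3}$.*

*(b) In any thermodynamic limit, for almost every $|b|\le\kappa_0/2$,*

$$
n_b(\lambda)\ge\frac{c\,T^2}{|\log\lambda|^{10}}\qquad\text{for all sufficiently small }\lambda>0. \tag{29}
$$

*Proof.* Choose $\kappa$ so that $R=320\,A\,t^{20/3}N_t$. Then $\kappa\le\kappa_0$. Since $R>N_t$, the functions (17) do not depend on $x_4$.

Average (21) over $\alpha$. Its right-hand side is at least $r=c_0(R^3N_t)^{-1/2}$, which is a constant times $T^2t^{-10}$. By Lemma 4, the integral over $b$ of its second term is at most $C\varphi_0t/R^2$. By Markov's inequality, this term exceeds $r/2$ on a set of measure at most

$$
Ct^3(N_t/R)^{1/2}\le Ct^{-1/3}.
$$

This proves (a).

By Fatou's lemma, (a) also holds in the thermodynamic limit. The exceptional measures are summable along $t=2^j$. By the Borel–Cantelli lemma, almost every $b$ is exceptional for only finitely many $j$. Since $m\Sigma_b(m)$ increases with $m$, the bound extends to all large $t$ with a smaller constant. Now (25) with $m=\lambda^3$ gives (29). ∎

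Thus there are Ginsparg–Wilson valence operators arbitrarily close to the overlap operator whose singularity has exponent $-1$ for every $N_t\ge2\ell$. For these operators no property of the low-energy theory is assumed.

## 9. Comparison with the Effective Theory

This section concerns a model and is not used in the proofs. We linearize the singlet mass term of [2] by independent centered Gaussian charges $q(x)$ of variance $\chi_t$, and treat the valence direction $U_{vv}=e^\vartheta$ at tree level. On the lattice, the counterpart of (9) is then

$$
G_m[\varphi]=\min_\vartheta\sum_x\Big[\frac{F^2}4|\nabla\vartheta|^2+q\vartheta+m\Sigma_0\cosh(\vartheta-\varphi)\Big]. \tag{30}
$$

Shifting the minimizer for $\varphi=0$ by $\pm\varphi$ gives $\Xi_m[\varphi]\le\frac{F^2}4\sum|\nabla\varphi|^2$. Hence (23) holds in this model with $K=\max(1,4F^2)$. The hypothesis expresses the finiteness of $F$.

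The model also gives an upper bound of the same form as (24). Let $g(m)=\langle G_m[0]\rangle/V$. Let $g_*$ be the corresponding quantity with the mass term and the constant mode removed. The constant mode contributes at least $-\chi_t/(2m\Sigma_0V)$, so $g(m)\ge g_*-o(1)$ as $L\to\infty$.

For $\mu\le T$, take the trial field $\vartheta=-2F^{-2}(-\nabla^2+\mu^2)^{-1}q$ on the nonconstant modes. As $L\to\infty$, its variance is at most $C(T/\mu+|\log T|)$, and its quadratic energy exceeds $g_*$ by

$$
\frac{\chi_t}{F^2V}\sum_{k\ne0}\frac{\mu^4}{\hat k^2(\hat k^2+\mu^2)^2}\le CT\mu,
$$

where $\hat k$ is the lattice momentum. Here $C$ depends on $F$ and $\chi_t$. Taking $\mu$ to be a large constant times $T/t$ gives

$$
g(m)-g_*\le CT^2/t+\Sigma_0\sqrt m\,T^{-C}.
$$

Since $g$ is convex in $\log m$, we find for $L\to\infty$ and sufficiently small $m$

$$
m\,\partial_mg\ \le\ \frac2t\big[g(\sqrt m)-g(m)\big]\ \le\ \frac{CT^2}{\log^2m}. \tag{31}
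$$

In the effective model, therefore, a bound of the form (24) can be improved only in its constant and in the power of the logarithm.

## 10. Conclusions

For admissible lattice QCD at weak coupling with massive sea quarks, we have proved that topological fluctuations impose a joint lower bound on the valence condensate and the valence decay constant. If the condensate behaves as predicted at zero temperature, the stiffness (12) can decrease at most logarithmically. If the stiffness is bounded, the logarithmic divergence found in [2] is confined to zero temperature. If the topological susceptibility is bounded too, the validity of chRMT requires a condition on the shape of the box in addition to $\lambda\ll E_c$. For a generic small axial field, the singularity at nonzero temperature needs neither hypothesis.

Several questions remain open. Our constants are not uniform in the continuum limit or in the chiral limit of the sea quarks, so the eigenvalues concerned may be far below those seen in simulations. We have not proved (23) at $b=0$, nor identified (12) with the residue of a pion pole. The divergence at zero temperature is the borderline case of (13) and does not follow from it. Finally, we do not expect the powers 6 and 10 to be optimal.

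## Appendix A. Proof of Lemma 2

By (5), $P_{z+s\nabla\varphi}$ projects on the range of $e^{s\varphi/2}\Phi$. Hence

$$
\partial_s\log\det(\Phi^\dagger e^{s\varphi}\Phi)={\rm Tr}(P_{z+s\nabla\varphi}\,\varphi),
$$

and (10) becomes

$$
\Gamma_m[\varphi]=\int_0^1ds\,{\rm Tr}(P_{z+s\nabla\varphi}\,\varphi)+\log\det M-{\rm Tr}\,\chi_+(t+\varphi), \tag{A1}
$$

where $M=1-P_a+P_ae^{t\gamma_5}P_a$ with $a=z+\nabla\varphi$. The last term does not depend on the gauge field.

The estimates below are uniform for $a=z+s\nabla\varphi$, $0\le s\le1$, and we drop this subscript. Put $\Delta=\Pi'-\Pi$. From (6) and (8),

$$
\Delta=\frac1{2\pi i}\oint d\zeta\,(\zeta-H')^{-1}(H'-H)(\zeta-H)^{-1},\qquad
P'-P=\big[(1-P')\Delta+P'\Delta^\dagger\big]Y^{-1}. \tag{A2}
$$

The operator $H'-H$ is bounded and supported on the cell.

*The first term.* The function $\tilde\varphi=\varphi-\varphi(x_0)$ is bounded by a constant on the cell. Its commutators with $H$ and $H'$ are bounded, because ${\rm Lip}\,\varphi\le\kappa_0$. The same is then true of its commutators with the resolvents, with $\Pi$ and with $Y^{-1}$.

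Moving $\tilde\varphi$ through a resolvent in (A2), we find

$$
\|\Delta\|_1+\|\Delta\tilde\varphi\|_1+\|\Delta^\dagger\tilde\varphi\|_1\le C.
$$

Moving it through $Y^{-1}$ gives $\|(P'-P)\tilde\varphi\|_1\le C$. By Lemma 1, ${\rm Tr}(P'-P)=1$. The first term of (A1) therefore changes by $\varphi(x_0)+O(1)$.

*The second term.* The range of $p_k(H')-p_k(H)$ lies in the span of the subspaces $H^j\,{\rm Ran}(H'-H)$ with $0\le j<k$. Its rank is thus at most $Ck$. By (7) and (A2), $P'-P$ is within $Ce^{-ck}$ of an operator of rank at most $Ck$, for every $k$. Consequently the singular values of $M'-M$ satisfy $s_j\le Ce^{t-cj}$.

Since $M$ and $M'$ are bounded below by $e^{-t}$,

$$
|\log\det M'-\log\det M|\le\sum_j\log(1+e^ts_j)\le\sum_{j\ge1}\log\big(1+Ce^{2t-cj}\big)\le Ct^2.
$$

Adding the two estimates proves (14). ∎

## Appendix B. Proof of Lemma 4

Fix $|s|\le1$, and let $\mathcal K$ be the orthogonal projector on the range of $e^{(t\gamma_5+s\varphi)/2}\Pi_z$. Differentiating (10) twice gives

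$$
\partial_s^2\Gamma_m[s\varphi]={\rm Tr}\,\mathcal K\varphi^2-{\rm Tr}\,\mathcal K\varphi\mathcal K\varphi
=\frac12\sum_{x,y}\|\mathcal K(x,y)\|_2^2\,\big(\varphi(x)-\varphi(y)\big)^2, \tag{B1}
$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

The shift $\alpha_j\to\alpha_j+4\pi/L$ conjugates $\mathcal K$ by $e^{2\pi ix_j/L}$. Therefore

$$
\mathcal K(x,y)=\sum_r\mathcal K_r(x,y)\,e^{i\alpha\cdot r/2},
$$

where $r\in\mathbb Z^3$ runs over the vectors congruent modulo $L$ to the spatial part of $x-y$. Each of these satisfies $|\varphi(x)-\varphi(y)|\le\kappa|r|$. Parseval's identity yields

$$
\overline{\partial_s^2\Gamma_m[s\varphi]}\le2\kappa^2\sum_{j=1}^3\overline{\|\partial_{\alpha_j}\mathcal K\|_2^2}. \tag{B2}
$$

Let $\Psi(z)$ be a holomorphic matrix with independent columns, and let $\mathcal K_\Psi$ project orthogonally on its range. Then

$$
(\nabla_b^2+\nabla_\alpha^2)\log\det\Psi^\dagger\Psi=2\sum_j\|\partial_{\alpha_j}\mathcal K_\Psi\|_2^2. \tag{B3}
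$$

To see this, notice that neither side changes when $\Psi$ is multiplied on the right by an invertible holomorphic matrix. Near a point $z_0$ we may thus assume $\Psi(z_0)^\dagger\Psi(z)=1$. At $z_0$ both sides then equal $4\sum_j\|\partial_{z_j}\Psi\|_2^2$.

By (6), the range of $\Pi_z$ has local holomorphic frames $\Psi_0(z)$. We apply (B3) to $e^{(t\gamma_5+s\varphi)/2}\Psi_0$ and to $e^{s\varphi/2}\Psi_0$, and subtract. The difference of the two logarithms is $u=\log\det M$, with $M$ as in (A1) for the function $s\varphi$. It is smooth, periodic in $\alpha$, and satisfies $|u|\le4N_cVt$.

The second projector is $P_{z+s\nabla\varphi}$. By (6) and (8), its derivatives with respect to $\alpha$ are bounded in operator norm. Hence (B2) becomes

$$
\overline{\partial_s^2\Gamma_m[s\varphi]}\le\kappa^2\big(\nabla_b^2\bar u+CV\big).
$$

We multiply by a fixed smooth function $\omega(b)\ge0$ that equals 1 for $|b|\le\kappa_0/2$ and is supported in $|b|<\kappa_0$. Two integrations by parts bound the integral of the right-hand side by $CV\kappa^2t$. The left-hand side is nonnegative by (B1). The identity

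$$
\Xi_m[\varphi]=\frac12\int_{-1}^1ds\,(1-|s|)\,\partial_s^2\Gamma_m[s\varphi]
$$

now gives (28). ∎
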